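# Learning to Search by Editing Your Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LOLS algorithm of Chang et al. (2015) bounds one fixed weighted average of two regrets: regret to a reference policy, and regret to the learner's own one-step deviations, summed over the $T$ steps of the search. The bound need not vanish, even for an unrestricted policy class. Can the two regrets be controlled separately, and how fast?

We give an algorithm that starts from its teacher and applies a random number of learned edits. With $N$ examples, $K$ actions, a policy class $\Pi$ and $m$ roll-outs per example, each regret is $O\big(\sqrt{T(1+TK/m)\log|\Pi|/N}\big)$, with no approximation term. At the roll-out budget of LOLS this is $O(\sqrt{T\log|\Pi|/N})$. That rate is optimal up to a constant, and improves by a factor $\sqrt T$ on what general $\Phi$-regret methods give. For structured contextual bandits, the algorithm improves the rate from $N^{-1/3}$ to $N^{-1/2}$, even on adversarial examples.

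## 1 Introduction

A structured output, such as a parse tree or a page layout, can be built by a sequence of $T$ decisions and scored once it is complete. Learning to search trains a policy to make these decisions with the help of a reference policy (Daumé III et al., 2009; Ross et al., 2011; Ross & Bagnell, 2014). Since the reference may be poor, we want two things from the learned policy:

1. it should do about as well as the reference;
2. changing how it makes any one decision should not help.

Chang et al. (2015) introduced this pair of goals. Their main result (Theorem 3) says that LOLS, run with a mixing parameter $\beta$, satisfies

$$\beta\,(\text{regret to the reference})+(1-\beta)\,(\text{regret to one-step deviations})\le T\delta_N. \tag{1}$$

The term $\delta_N$ can stay positive even when $\Pi$ contains every policy, and a negative first regret can hide a large second one. They ask when the two regrets can be bounded individually. We study the quantitative form of this question: *how many examples and roll-outs does it take to make both regrets small?*

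Later work gives partial answers. LOKI follows imitation with policy gradient (Cheng et al., 2018). MAMBA competes with several references, up to an approximation term (Cheng et al., 2020). Conservative policy iteration (Kakade & Langford, 2002), with variance reduction, finds an $\epsilon$-local optimum in $\tilde O(\log|\Pi|/\epsilon^3)$ episodes (Agarwal et al., 2023). That result concerns a memoryless policy, whereas (1) and our results concern a mixture that is sampled once per example.

For such mixtures, the strongest tool we know is $\Phi$-regret minimization (Greenwald & Jafari, 2003; Stoltz & Lugosi, 2007; Blum & Mansour, 2007). With full information, Cai et al. (2024, Theorem 2) obtain average regret $O(\sqrt{\log|\Phi|/N})$ against any finite family $\Phi$ of strategy modifications. Applied to the one-step deviations and to a map that returns to the teacher, their method already separates the two regrets. It bounds the $T$ steps one at a time, however, so the deviation regret is $O(T\sqrt{\log(T|\Pi|)/N})$.

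Section 2 presents our algorithm, RELS (Random-Edit Learning to Search). Section 3 shows that the factor $T$ can be replaced by $\sqrt T$ for every bounded loss, and that no further improvement is possible. It also determines the rate for every roll-out budget, up to a factor $\sqrt{\log K}$. Section 4 treats bandit feedback, and Section 5 contains the proofs.

Several ingredients are borrowed. Playing the stationary distribution of learned modifications is the standard $\Phi$-regret method, and Cai et al. sample it by composing random modifications. Our action weights are those of Exp4, and our update is biased in the spirit of Exp3.P and implicit exploration (Auer et al., 2002; Neu, 2015). We also use the orthogonality of first-order projections (Hoeffding, 1948). To our knowledge, the new elements are the use of this orthogonality to bound all $T$ regrets together, the estimator that trains every step from one edited trajectory, and the resulting rates.

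## 2 Learning to Search

An example $z=(x,y)$, drawn from an unknown distribution $\mathcal D$, defines a search space with deterministic transitions. A trajectory has $T$ steps, each state has at most $K\ge2$ actions, and the end state has a loss in $[0,1]$. A *policy* maps the features of a state to an action. A *roll-out* runs one trajectory and reveals its loss. LOLS uses up to $TK$ roll-outs per example. The class $\Pi$ is finite unless stated otherwise.

A *plan* $\sigma=(\sigma_1,\dots,\sigma_T)$ uses policy $\sigma_t$ at step $t$. A *mixture* $\mu$ is a distribution over plans, sampled once per example. Randomized policies are special cases of mixtures. Let $\ell_z(\mu)$ be the expected loss of $\mu$ on $z$, and let $J(\mu)=\mathbb E_z\,\ell_z(\mu)$.

The *edit* $\sigma[t\leftarrow\pi]$ replaces $\sigma_t$ by $\pi$. We include a null edit $\perp$, which changes nothing, and set $\Pi_+=\Pi\cup\{\perp\}$. The mixture $\mu[t\leftarrow\pi]$ draws a plan from $\mu$ and then edits it.

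**Definition 1.** The regret of $\mu$ to one-step deviations is

$$\mathrm{Dev}(\mu)=\sum_{t=1}^T\ \max_{\pi\in\Pi_+}\big(J(\mu)-J(\mu[t\leftarrow\pi])\big).$$

Chang et al. write $J(\mu[t\leftarrow\pi])$ as $\mathbb E_{s\sim d^t_\mu}[Q^\mu(s,\pi)]$. Here $d^t_\mu$ is the law of the state at step $t$, and $Q^\mu$ is the loss after finishing with $\mu$. As in their proof, roll-in and roll-out share one draw from the mixture. Thus $\mathrm{Dev}$ is the second regret in (1), with each summand replaced by its positive part. This change can only increase it, and it rules out cancellation between steps.

**The teacher.** Before round $i$, the algorithm receives a mixture $\rho_i$. It may depend on earlier rounds, and it must be executable without labels. If the reference $\pi^{\rm ref}$ is such a policy, we take $\rho_i=\pi^{\rm ref}$, whether or not it lies in $\Pi$. If the reference needs labels, $\rho_i$ is the current policy of an imitation learner run alongside, for instance LOLS. Write $\bar\rho=\frac1N\sum_i\rho_i$.

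**Random edits.** RELS keeps a distribution $p_t$ on $\Pi_+$ for each step, and a weight $\lambda>0$ on the teacher. A *random edit* picks $t$ uniformly, draws $\pi\sim p_t$, and applies $[t\leftarrow\pi]$. The learned mixture applies $n$ independent random edits to a draw from the teacher, where $n$ has the geometric law

$$f(n)=\alpha(1-\alpha)^n\quad(n\ge0),\qquad \alpha=\frac{\lambda}{T+\lambda}.$$

In training we oversample short edit sequences. Let $b_n=4^{-n}\binom{2n}{n}$, so that $\sum_n b_nx^n=(1-x)^{-1/2}$. The sampling law and its importance weight are

$$g(n)=\tfrac12f(n)+\tfrac12\sqrt\alpha\,b_n(1-\alpha)^n,\qquad h(n)=f(n)/g(n)\le2. \tag{2}$$

**Estimates.** Suppose that $n_t$ of the $n$ edits fall on step $t$, counting null edits. Suppose the edited plan visits states $s_t$, takes actions $a_t$ and has loss $\ell$. If $n_t\ge1$, put $c_t=(T+\lambda)n_t/n$. If in addition the last edit to step $t$ is not null, put

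$$w_t(\pi)=\frac{\mathbf 1[\pi(s_t)=a_t]}{q_t(a_t)},\qquad q_t(a)=\sum_{\pi'\in\Pi}p_t(\pi')\,\mathbf 1[\pi'(s_t)=a].$$

In the remaining cases these quantities $c_t$ and $w_t(\pi)$ are zero. We estimate the gain from returning to the teacher, and the gain from each edit $\pi\in\Pi$, by

$$X_0=h(n)\,\ell\,\big(1-\mathbf 1[n=0]/\alpha\big),\qquad X_t(\pi)=h(n)\,\ell\,\big(1-c_tw_t(\pi)\big). \tag{3}$$

**Parameters.** Let $L=\ln(|\Pi|+1)$ and $V=1+TK/m$. Let $B=1$, except in Section 4. We assume $N\ge TL$ and set

$$\eta=\frac1{10}\sqrt{\frac{TL}{BVN}},\qquad \kappa=40\eta^2BV. \tag{4}$$

Then $\eta\le0.1$ and $\kappa\le0.4$. The estimates (3) are at most 2, so all the weights below stay positive.

> **Algorithm 1: Random-Edit Learning to Search (RELS)**
>
> Initialize $\lambda=1$, and $u_t(\pi)=1$ for all $t$ and all $\pi\in\Pi_+$. For $i=1,\dots,N$:
>
> 1. Set $p_t\propto u_t$. Let $\mu_i$ be the law of a draw from $\rho_i$ after $n\sim f$ random edits.
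> 2. Repeat $m$ times independently: draw $n\sim g$, apply $n$ random edits to a draw from $\rho_i$, run the plan on $z_i$, and compute (3).
> 3. Let $\hat r_0$ and $\hat r_t(\pi)$ be the averages of these $m$ estimates.
> 4. For all $t$ and all $\pi\in\Pi$, update
> $$u_t(\pi)\leftarrow\frac{u_t(\pi)}{1-\eta\hat r_t(\pi)},\qquad \lambda\leftarrow\frac{(1-\kappa)\lambda}{1-\eta\hat r_0}.$$
> The weights $u_t(\perp)$ stay equal to 1.
>
> Return $\bar\pi=\frac1N\sum_i\mu_i$.

Long edit sequences need not be simulated. Only the multinomial counts, and the last edit and last non-null edit at each step, are used, and these can be sampled directly.

## 3 Theoretical Analysis

We first explain why RELS departs from LOLS, and then give upper and lower bounds.

### 3.1 Two Choices That Fail

**A fixed mixing parameter.** LOLS itself can fail one of the two goals, so a better analysis of it would not suffice.

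**Proposition 1.** *For every $\beta\in[0,1]$ there is a problem with $T=2$ and unrestricted $\Pi$ on which LOLS can have cost-sensitive regret $o(N)$ while one of the two regrets equals $1/3$.*

*Proof.* The first action is $a$ or $b$. After $a$, the loss is always $1/3$. After $b$, action $c$ has loss 0 and action $d$ has loss 1. Describe a policy by its first action and its choice after $b$. LOLS rolls in with the learned policy. It rolls out with the reference with probability $\beta$, and with the learned policy otherwise.

If $\beta\le1/2$, let the reference be $(b,c)$ and let every iterate be $(a,d)$. The expected roll-out loss of $b$ is $1-\beta>1/3$, and the regret to the reference is $1/3$.

If $\beta>1/2$, let the reference be $(a,d)$ and let every iterate be $(a,c)$. The expected roll-out loss of $b$ is $\beta>1/3$, and $\mathrm{Dev}=1/3$.

In both cases the iterate minimizes expected cost at each state it visits. Its cost-sensitive regret is therefore $o(N)$ by the law of large numbers. ∎

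**One policy for all steps.** Let $T=2$, let $\Pi$ consist of the constant policies 0 and 1, and let the loss be 0 on the action sequence $01$ and 1 elsewhere. Every mixture of the plans $00$ and $11$ has $\mathrm{Dev}=1$. Plans that use different policies at different steps are therefore necessary.

### 3.2 Regret Guarantees

Our main result bounds each regret by a multiple of

$$\varepsilon_N=\sqrt{\frac{T\ln(|\Pi|+1)}{N}\Big(1+\frac{TK}{m}\Big)}.$$

**Theorem 1.** *For every $\mathcal D$, every sequence of teachers, every $m\ge1$ and every $N\ge TL$, the output of Algorithm 1 satisfies both*

$$\mathbb E\big[(J(\bar\pi)-J(\bar\rho))_+\big]\le36\,\varepsilon_N\qquad\text{and}\qquad\mathbb E\big[\mathrm{Dev}(\bar\pi)\big]\le36\,\varepsilon_N.$$

When $m\ge TK$, the sum of $T$ nonnegative regrets thus grows only as $\sqrt T$, although each single decision may change the loss by 1. The reason is that a bounded function cannot be strongly correlated with many independent decisions (Lemma 2).

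To compare with (1), let $\hat\pi_i$ be the iterates of LOLS. The quantity $\delta_N$ of Chang et al. equals $\beta\delta^{\rm ref}+(1-\beta)\delta^{\rm dev}$, where

$$\delta^{\rm ref}=\frac1{NT}\sum_{i,t}\mathbb E_{s\sim d^t_{\hat\pi_i}}\Big[Q^{\pi^{\rm ref}}(s,\hat\pi_i)-\min_aQ^{\pi^{\rm ref}}(s,a)\Big]$$

and $\delta^{\rm dev}\ge0$ is the same expression with $Q^{\hat\pi_i}$ in place of $Q^{\pi^{\rm ref}}$.

**Corollary 1.** *In each case below $\mathbb E\,\mathrm{Dev}(\bar\pi)\le36\varepsilon_N$, and $\mathbb E[J(\bar\pi)-J(\pi^{\rm ref})]$ is at most:*

- *(a) $36\varepsilon_N$, if the reference needs no labels and is used as the teacher;*
- *(b) $37\varepsilon_N$, for a suitable teacher, if the reference uses labels but agrees on its own trajectories with some fixed plan in $\Pi^T$;*
- *(c) $T\,\mathbb E\,\delta^{\rm ref}+36\varepsilon_N$, for an arbitrary reference, if the teacher is LOLS with any $\beta$.*

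We note three consequences and one limit.

1. In case (c), the expected left side of (1) for RELS is at most $\mathbb E[T\delta_N-(1-\beta)T\delta^{\rm dev}]+36\varepsilon_N$. The deviation part of the earlier bound disappears. Some imitation error must remain, because a reference that reads labels can outperform every policy that does not.
2. In cases (a) and (b) both regrets vanish. A single run then bounds the left side of (1) for all $\beta$ at once.
3. A smaller step size gives more weight to the teacher. Take $m=TK$ and $\eta=\frac1{10}\sqrt{\ln(1+T|\Pi|)/(2N)}$. Lemma 4 then gives regret $O(\sqrt{\ln(1+T|\Pi|)/N})$ to the teacher and $\mathbb E\,\mathrm{Dev}=O(T\sqrt{L/N})$. So RELS also attains the pair of bounds given by $\Phi$-regret methods.
4. Like the statement of (1), the theorem concerns the averaged policy. It does not assert that the individual iterates are locally optimal.

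Algorithm 1 enumerates $\Pi$. For a large or infinite class, it can instead call one online cost-sensitive learner per step. Let $\mathrm{Reg}_t$ be the regret of learner $t$, measured in conditionally expected costs. The appendix gives the construction.

**Corollary 2.** *For any class $\Pi$ and any $N\ge T$, the reduction uses at most $2TK$ roll-outs per example and satisfies*

$$\mathbb E\big[(J(\bar\pi)-J(\bar\rho))_+\big]\le43\sqrt{T/N},\qquad \mathbb E\,\mathrm{Dev}(\bar\pi)\le43\sqrt{T/N}+\frac1N\sum_t\mathbb E[(\mathrm{Reg}_t)_+].$$

### 3.3 Hardness of Approximate Local Optimality

Chang et al. show that reaching an exact local optimum by one-step moves can take exponentially many updates. For approximate local optimality, Theorem 1 identifies the true cost.

Consider any algorithm that sees $N$ inputs, adaptively observes the losses of at most $m$ end states per example, and returns a mixture. Its plans may use policies outside $\Pi$.

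**Theorem 2.** *Let $T,N,m\ge1$ and $M\ge K\ge2$. For every such algorithm there is a problem with $|\Pi|\le M$ and a constant reference policy on which*

$$\mathbb E\,\mathrm{Dev}(\bar\pi)\ge\frac1{32}\min\left\{1,\ \max\left\{\sqrt{\frac{T\lfloor\log_2M\rfloor}{N}},\ T\sqrt{\frac{K\lfloor\log_KM\rfloor}{mN}}\right\}\right\}.$$

Suppose $\varepsilon_N\le1$ and $|\Pi|\ge K$. Then Theorem 1 is minimax optimal for $\mathrm{Dev}$, and hence for the larger of the two regrets, up to a constant when $m\ge TK$ or $K$ is bounded. In the other cases the gap is $O(\sqrt{\log K})$. In particular, roll-outs beyond $TK$ per example cannot improve the worst-case rate.

## 4 Structured Contextual Bandit

Now the learner makes one prediction per example, pays its loss, and observes no other loss. The reference does not use labels. For i.i.d. examples, Chang et al. (Corollary 2) give an $\epsilon$-greedy method whose combined regret is

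$$O\big((KT)^{2/3}(\log(N|\Pi|)/N)^{1/3}+T\delta_{\rm class}\big),$$

where $\delta_{\rm class}$ is the limiting value of $\delta_N$.

We run Algorithm 1 with $\rho_i=\pi^{\rm ref}$, $m=1$ and $B=1+\ln T$, and we replace (2) by $g=f$ and $h=1$. The single roll-out is then a draw from $\mu_i$ and serves as the prediction. There are no separate exploration rounds.

**Theorem 3.** *Let $N\ge TL$, and let each $z_i$ be chosen by an adversary who sees all earlier rounds. The expectations of*

$$\frac1N\Big(\sum_i\big[\ell_{z_i}(\mu_i)-\ell_{z_i}(\pi^{\rm ref})\big]\Big)_+\quad\text{and}\quad\frac1N\sum_t\max_{\pi\in\Pi_+}\sum_i\big[\ell_{z_i}(\mu_i)-\ell_{z_i}(\mu_i[t\leftarrow\pi])\big]$$

*are each at most $45\,T\sqrt{KL(1+\ln T)/N}$. For i.i.d. examples, the same bounds hold with $J$ in place of $\ell_{z_i}$.*

With $J$, the second quantity is $\mathrm{Dev}(\bar\pi)$. Theorem 2 with $m=1$ therefore shows that this rate is optimal up to a factor $O(\sqrt{\log K\,\log(2T)})$.

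## 5 Proofs of Main Results

Lemmas 1–3 concern a single round. In them we fix the example $z$, the teacher $\rho$, the weights, and the resulting mixture $\mu$. Define

$$r_0^z=\ell_z(\mu)-\ell_z(\rho),\qquad r_t^z(\pi)=\ell_z(\mu)-\ell_z(\mu[t\leftarrow\pi]).$$

Sums over $\pi$ run over $\Pi$ unless marked otherwise. All lemmas cover both sampling schemes: (2) with $B=1$, and $g=f$ with $B=1+\ln T$.

**Lemma 1 (Balance).** $\ \lambda r_0^z+\sum_{t,\pi}p_t(\pi)\,r_t^z(\pi)=0.$

*Proof.* The geometric law is memoryless. So $\mu$ equals $\rho$ with probability $\alpha$, and otherwise equals $\mu$ followed by one random edit. Multiplying by $T+\lambda$ gives

$$(T+\lambda)\mu=\lambda\rho+\sum_t\sum_{\pi\in\Pi_+}p_t(\pi)\,\mu[t\leftarrow\pi].$$

Apply the linear map $\ell_z$ and use $r_t^z(\perp)=0$. ∎

The next bound does not depend on $T$, which is the source of the improvement in the horizon.

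**Lemma 2.** $\ \sum_{t,\pi}p_t(\pi)\,r_t^z(\pi)^2\le\frac12+2\lambda.$

*Proof.* Let $\tau$ be exponential with rate $\lambda$. During the time interval $[0,\tau]$, let edits arrive at each step according to independent Poisson processes of rate 1. The total number of edits has law $f$, and their steps are independent and uniform. Applying them to $\sigma^0\sim\rho$ therefore generates $\mu$.

Let $\nu$ be the law of the edited plan $\sigma$ given $(\tau,\sigma^0)$. Under $\nu$ the entries $\sigma_t$ are independent. Considering the last edit to step $t$ shows that

$$\nu(\sigma_t=\pi)\ge(1-e^{-\tau})\,p_t(\pi).$$

Put $F=\ell_z(\sigma)$ and $F_t(\sigma_t)=\mathbb E_\nu[F\mid\sigma_t]-\mathbb E_\nu F$. By independence the $F_t$ are orthogonal. Also $\mathbb E_\nu[(F-\mathbb E_\nu F)F_t]=\mathbb E_\nu F_t^2$. Bessel's inequality gives $\sum_t\mathbb E_\nu F_t^2\le\mathrm{Var}_\nu F\le\frac14$. Hence

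$$\sum_{t,\pi}p_t(\pi)F_t(\pi)^2\le\frac1{4(1-e^{-\tau})}\le\frac14\Big(1+\frac1\tau\Big).$$

Independence also gives $F_t(\pi)=\ell_z(\nu[t\leftarrow\pi])-\ell_z(\nu)$. The average of $F_t(\pi)$ over $(\tau,\sigma^0)$ is therefore $-r_t^z(\pi)$. By Minkowski's inequality,

$$\Big(\sum_{t,\pi}p_t(\pi)r_t^z(\pi)^2\Big)^{1/2}\le\frac{1+\mathbb E\,\tau^{-1/2}}2=\frac{1+\Gamma(1/2)\sqrt\lambda}2\le\frac12+\sqrt\lambda.$$

Squaring proves the claim. ∎

**Lemma 3 (Estimates).** *Given $z$, the estimates $\hat r_0$ and $\hat r_t(\pi)$ have means $r_0^z$ and $r_t^z(\pi)$, and*

$$\mathbb E\Big[\lambda\hat r_0^2+\sum_{t,\pi}p_t(\pi)\hat r_t(\pi)^2\Big]\le V(6+14B\lambda).$$

*Proof.* Write $\mathbb E_f$ and $\mathbb E_g$ for expectations over one roll-out with $n\sim f$ and $n\sim g$. Then $\mathbb E_g[h(n)Y]=\mathbb E_f[Y]$.

*A shift identity.* Under $f$, the count vector $\mathbf n=(n_1,\dots,n_T)$ has probability

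$$P(\mathbf n)=\alpha\,(T+\lambda)^{-n}\,\frac{n!}{n_1!\cdots n_T!}.$$

Let $\mathbf e_t$ be the $t$-th unit vector. For $n_t\ge1$ we have $c_tP(\mathbf n)=P(\mathbf n-\mathbf e_t)$. So for every $\psi\ge0$,

$$\mathbb E_f[c_t\,\psi(\mathbf n)]=\mathbb E_f[\psi(\mathbf n+\mathbf e_t)]. \tag{5}$$

*Means.* We have $\mathbb E_f\,\ell=\ell_z(\mu)$ and $\mathbb E_f[\ell\,\mathbf 1[n=0]]=\alpha\,\ell_z(\rho)$. Thus $\mathbb E_gX_0=r_0^z$.

Suppose $n_t\ge1$, and condition on everything except the value of the last edit to step $t$. This fixes the state $s_t$ and the plan $\sigma[t\leftarrow\pi]$. With conditional probability $q_t(\pi(s_t))>0$, the last edit is a member of $\Pi$ that agrees with $\pi$ at $s_t$. On this event, $w_t(\pi)=1/q_t(\pi(s_t))$ and the trajectory is that of $\sigma[t\leftarrow\pi]$. Off this event, $w_t(\pi)=0$. So, conditionally,

$$\mathbb E[\ell\,w_t(\pi)]=\ell_z(\sigma[t\leftarrow\pi]),\qquad\sum_\pi p_t(\pi)\,\mathbb E[w_t(\pi)^2]=\sum_\pi\frac{p_t(\pi)}{q_t(\pi(s_t))}\le K. \tag{6}$$

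The function $\psi(\mathbf n)=\mathbb E[\ell_z(\sigma[t\leftarrow\pi])\mid\mathbf n]$ depends only on the counts at steps other than $t$. Equations (5) and (6) give $\mathbb E_f[\ell\,c_tw_t(\pi)]=\ell_z(\mu[t\leftarrow\pi])$. Thus $\mathbb E_gX_t(\pi)=r_t^z(\pi)$.

*The count weights.* We claim that

$$\mathbb E_f[h(n)c_t^2]\le2+10B\lambda. \tag{7}$$

By (5) and $\mathbb E[n_t\mid n]=n/T$, the left side equals

$$\frac{T+\lambda}{T}\,\mathbb E_f\Big[\frac{n\,h(n+1)}{n+1}\Big]+(T+\lambda)\,\mathbb E_f\Big[\frac{h(n+1)}{n+1}\Big].$$

Under (2), the first term is at most $2+2\lambda$. For the second, $nb_n^2$ is increasing and $b_1=1/2$, so $b_n\ge1/(2\sqrt n)$ for $n\ge1$. Together with $b_0=1$ and $h(n)\le2\sqrt\alpha/b_n$, this gives

$$\frac{h(n+1)}{n+1}\le\frac{4\sqrt\alpha}{\sqrt{n+1}}\le8\sqrt\alpha\,b_n.$$

Since $\mathbb E_fb_n=\sqrt\alpha$, the second term is at most $8\alpha(T+\lambda)=8\lambda$.

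When $g=f$, the first term is at most $1+\lambda$. The second term is

$$\frac{\lambda\ln(1/\alpha)}{1-\alpha}\le\lambda\big(1+\ln(1+T/\lambda)\big)\le\lambda(1+\ln T)+1.$$

Here we used $\alpha\ln(1/\alpha)\le1-\alpha$ and $1+T/\lambda\le T(1+1/\lambda)$. So (7) holds in both cases.

*Second moments.* We use $h\le2$, $\ell\le1$, and $(1-y)^2\le1+y^2$ for $y\ge0$. With (6) and (7),

$$\lambda\,\mathbb E_gX_0^2\le2\lambda(1+1/\alpha)=2T+4\lambda,\qquad\sum_\pi p_t(\pi)\,\mathbb E_gX_t(\pi)^2\le2+K(2+10B\lambda).$$

The first bound and the $T$ copies of the second add up to at most $TK(6+14B\lambda)$.

The average of $m$ independent copies of a variable $X$ has second moment at most $(\mathbb EX)^2+\mathbb EX^2/m$. By Lemma 2 and $|r_0^z|\le1$, the weighted squared means add up to at most $\frac12+3\lambda\le6+14B\lambda$. This proves the lemma. ∎

### 5.1 Proof of Theorems 1 and 3

We prove both theorems together. Let $z_i\sim\mathcal D_i$, where $\mathcal D_i$ is fixed before round $i$ and may depend on the past. Let $\mathbb E_i$ denote expectation given everything fixed before $z_i$ is drawn. Put

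$$r_{i,0}=\mathbb E_i\,r_0^{z_i},\qquad r_{i,t}(\pi)=\mathbb E_i\,r_t^{z_i}(\pi),\qquad R_0=\sum_ir_{i,0},\qquad R_t(\pi)=\sum_ir_{i,t}(\pi).$$

**Lemma 4.** *Let $N\ge TL$. Let $\eta>0$ be at most its value in (4), and let $\kappa=40\eta^2BV$. Then*

$$\mathbb E\sum_t\max_{\pi\in\Pi_+}R_t(\pi)\le\frac{3.6\,TL}{\eta},\qquad\mathbb E[(R_0)_+]\le\frac{\ln(9TL)}{\eta}+80\,\eta BVN.$$

*Proof.* Let $W_t=\sum_{\pi\in\Pi_+}u_t(\pi)$, and consider the potential

$$\Psi=\lambda+\sum_t\ln W_t.$$

Every term is nonnegative, because $u_t(\perp)=1$. No weight more than doubles in a round, so $\Psi$ is bounded on each round.

*One round.* Primes denote values after round $i$. For $x\le1/2$ we have $1/(1-x)\le1+x+2x^2$. Using also $\ln y\le y-1$,

$$\mathbb E_i\ln\frac{W_t'}{W_t}\le\eta\sum_\pi p_t(\pi)r_{i,t}(\pi)+2\eta^2\sum_\pi p_t(\pi)\,\mathbb E_i\hat r_t(\pi)^2.$$

Likewise $\mathbb E_i\lambda'\le(1-\kappa)\lambda A$, where $A=1+\eta r_{i,0}+2\eta^2\mathbb E_i\hat r_0^2\ge0.9$. Hence

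$$\mathbb E_i\lambda'-\lambda\le\eta\lambda r_{i,0}+2\eta^2\lambda\,\mathbb E_i\hat r_0^2-0.9\,\kappa\lambda.$$

When we add these bounds, the terms linear in $\eta$ cancel by Lemma 1. Lemma 3 then gives

$$\mathbb E_i\Psi'-\Psi\le2\eta^2V(6+14B\lambda)-36\,\eta^2BV\lambda\le12\,\eta^2V.$$

Initially $\Psi=1+TL$, and $TL\ge\ln2$. From here on, all weights take their final values. Summing over rounds,

$$\mathbb E\lambda+\sum_t\mathbb E\ln W_t\le1+1.12\,TL\le2.6\,TL. \tag{8}$$

*Deviations.* Let $Z_t(\perp)=1$, and for $\pi\in\Pi$ let

$$Z_t(\pi)=\prod_ie^{\eta r_{i,t}(\pi)}\big(1-\eta\hat r_{i,t}(\pi)\big).$$

Each factor is positive and has a conditional mean of the form $e^x(1-x)\le1$. Thus $\mathbb EZ_t(\pi)\le1$. The update rule gives $\eta R_t(\pi)=\ln Z_t(\pi)+\ln u_t(\pi)$ for all $\pi\in\Pi_+$. By Jensen's inequality,

$$\eta\,\mathbb E\max_{\pi\in\Pi_+}R_t(\pi)\le\mathbb E\ln\sum_{\pi\in\Pi_+}Z_t(\pi)+\mathbb E\ln W_t\le L+\mathbb E\ln W_t.$$

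Summing over $t$ and applying (8) proves the first bound.

*The teacher.* Define $Z_0$ in the same way from $r_{i,0}$ and $\hat r_{i,0}$. Then $\mathbb EZ_0\le1$ and

$$\eta R_0=\ln Z_0+\ln\lambda-N\ln(1-\kappa).$$

Since $\kappa\le1/2$, we have $\eta(R_0)_+\le\ln(1+Z_0)+\ln(1+\lambda)+2\kappa N$. By Jensen's inequality and (8), the expectation is at most

$$\ln(2+5.2\,TL)+2\kappa N\le\ln(9TL)+80\,\eta^2BVN.\qquad∎$$

Now take $\eta$ as in (4). Then $80\eta^2BVN=0.8\,TL$. Also $\ln(9TL)\le2.8\,TL$, because $TL\ge\ln2$. After division by $N$, both bounds of Lemma 4 are at most

$$\frac{3.6\,TL}{\eta N}=36\sqrt{\frac{BVTL}{N}}. \tag{9}$$

For Theorem 1, take $\mathcal D_i=\mathcal D$ and $B=1$. Linearity gives $R_0/N=J(\bar\pi)-J(\bar\rho)$ and $R_t(\pi)/N=J(\bar\pi)-J(\bar\pi[t\leftarrow\pi])$, and (9) equals $36\varepsilon_N$.

For Theorem 3, let $\mathcal D_i$ be the point mass on the adversary's example, or $\mathcal D$ in the i.i.d. case. Substituting $B=1+\ln T$ and $V=1+TK\le1.5\,TK$ into (9) gives the stated bound. ∎

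### 5.2 Proof of Corollary 1

By Theorem 1, it suffices to bound $\mathbb E[J(\bar\rho)-J(\pi^{\rm ref})]$. In case (a) this is zero.

For (b) we use the standard randomized halving argument. Let $H_{i,t}\subseteq\Pi$ contain the policies that agreed with the reference at step $t$ of its trajectory on all examples before $i$. These sets are nonempty by assumption. Let $\rho_i$ draw each $\sigma_t$ uniformly from $H_{i,t}$. The probability that this plan leaves the reference trajectory on $z_i$ is at most

$$\sum_t\Big(1-\frac{|H_{i+1,t}|}{|H_{i,t}|}\Big)\le\sum_t\ln\frac{|H_{i,t}|}{|H_{i+1,t}|}.$$

This also bounds $\ell_{z_i}(\rho_i)-\ell_{z_i}(\pi^{\rm ref})$. The sum over $i$ telescopes, so $\mathbb E[J(\bar\rho)-J(\pi^{\rm ref})]\le TL/N\le\varepsilon_N$.

For (c), the performance difference identity (Chang et al., Lemma 1) states that

$$J(\hat\pi_i)-J(\pi^{\rm ref})=\sum_t\mathbb E_{s\sim d^t_{\hat\pi_i}}\big[Q^{\pi^{\rm ref}}(s,\hat\pi_i)-Q^{\pi^{\rm ref}}(s,\pi^{\rm ref})\big].$$

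Replacing the subtracted term by $\min_aQ^{\pi^{\rm ref}}(s,a)$ and averaging over $i$ gives $J(\bar\rho)-J(\pi^{\rm ref})\le T\delta^{\rm ref}$. ∎

### 5.3 Proof of Theorem 2

We apply Assouad's method to two families of problems. The second is a contextual, Bernoulli version of the multitask bandit instance of Cohen et al. (2017).

In both families each state has $k$ actions, and the features reveal only $x$ and the step. The input contains an index $j\in[d]$, where $d=\lfloor\log_kM\rfloor$. The class $\Pi$ consists of all $k^d\le M$ maps from this index to an action. A hidden table $\theta\in[k]^{T\times d}$ is drawn uniformly.

*Family A.* Take $k=2$ and $\gamma=\frac18\min\{1,\sqrt{Td/N}\}$. The input $x=(t,j)$ is uniform on $[T]\times[d]$. The label $y\in[2]$ equals $\theta_{t,j}$ with probability $(1+\gamma)/2$. The loss is $\mathbf 1[a_t\ne y]$.

*Family B.* Take $k=K$ and $\gamma=\frac18\min\{1,T\sqrt{Kd/(mN)}\}$. The input $x=j$ is uniform on $[d]$. The label assigns to each action sequence an independent Bernoulli loss with mean

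$$\frac12-\frac\gamma T\sum_t\mathbf 1[a_t=\theta_{t,j}].$$

Let $\phi_{t,j}(a)$ be the probability that the returned mixture takes action $a$ at step $t$, on input $(t,j)$ in family A and on input $j$ in family B. The features ignore earlier actions, so an edit changes no other action. The best edit at step $t$ is the policy $j\mapsto\theta_{t,j}$. In both families, therefore,

$$\mathrm{Dev}(\bar\pi)=\frac{\gamma}{Td}\sum_{t,j}\big(1-\phi_{t,j}(\theta_{t,j})\big). \tag{10}$$

Fix $(t,j)$ and all other entries of $\theta$. Let $P_a$ be the law of the algorithm's observations and output when $\theta_{t,j}=a$. Let $P_0$ be the law when this entry has no effect: in A the label on input $(t,j)$ is a fair coin, and in B the $t$-th summand is omitted on input $j$.

For $q\in[1/4,3/4]$ we have $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$. In family A, even if the labels are revealed,

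$$\mathrm{KL}(P_0\|P_a)\le\frac{N}{Td}\cdot\frac{16}3\cdot\frac{\gamma^2}4\le\frac1{48}.$$

In family B, the expected number of roll-outs on input $j$ is at most $mN/d$. Each of them contributes to $\mathrm{KL}(P_0\|P_a)$ only for the action $a$ that it takes at step $t$. The chain rule gives

$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{mN}{Kd}\cdot\frac{16}3\cdot\frac{\gamma^2}{T^2}\le\frac1{12}.$$

Since $\sum_a\phi_{t,j}(a)=1$, the inequalities of Pinsker and Jensen give, in both families,

$$\frac1k\sum_a\mathbb E_{P_a}\,\phi_{t,j}(a)\le\frac1k+\sqrt{\frac1{24}}\le\frac34.$$

By (10), the average of $\mathbb E\,\mathrm{Dev}(\bar\pi)$ over $\theta$ is at least $\gamma/4$, so some $\theta$ attains this value. Choosing the family with the larger $\gamma$ proves the theorem. ∎

## Appendix: The Cost-Sensitive Reduction

Before round $i$, learner $t$ proposes a policy $\hat\pi_{i,t}$. Run Algorithm 1 with $m=TK$ and only two options at step $t$: the null edit, and "use the current proposal of learner $t$". The weights of these options carry over from round to round.

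Lemmas 1–3 concern a single round and never require different steps to have the same options. Lemma 4 uses only the weights and the number of options. So (9) applies with $L=\ln2$, $V=2$ and $B=1$, and its value is at most $43\sqrt{T/N}$. This gives the bound on regret to the teacher, and also

$$\frac1N\,\mathbb E\sum_t\Big(\sum_i\big[J(\mu_i)-J(\mu_i[t\leftarrow\hat\pi_{i,t}])\big]\Big)_+\le43\sqrt{T/N}. \tag{11}$$

To train the learners, draw one more plan $\sigma\sim\mu_i$. For each $t$, roll in with $\sigma$ on $z_i$ to step $t$, try every action, and roll out with $\sigma$. Give learner $t$ the features of that state and the vector of losses. This takes at most $TK$ further roll-outs.

The conditionally expected cost of a policy $\pi$ on this example is $J(\mu_i[t\leftarrow\pi])$. The learner's regret in expected costs is therefore

$$\mathrm{Reg}_t=\sup_{\pi\in\Pi}\sum_i\big[J(\mu_i[t\leftarrow\hat\pi_{i,t}])-J(\mu_i[t\leftarrow\pi])\big].$$

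Adding $\mathrm{Reg}_t$ to the $t$-th inner sum in (11) gives $N\sup_{\pi\in\Pi}\big(J(\bar\pi)-J(\bar\pi[t\leftarrow\pi])\big)$. Corollary 2 now follows from $(a+b)_+\le a_++b_+$. ∎
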